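\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Average Regret in Global Optimization of Lipschitz Continuous Multivariate Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this work, we compare the minimax average regret of deterministic Lipschitz optimization on $[0,1]^n$ with the covering radius bound. This bound equals the minimax simple regret, and it is the reason why the rate $L\sqrt{n}T^{-1/n}$ is optimal. We show that it can be improved, but only slightly. In every dimension, every horizon-free algorithm exceeds it asymptotically by a factor bounded away from $1$. In the plane, this remains true when the horizon is known, so the average regret is strictly harder than the simple regret. In the other direction, we construct a horizon-free algorithm that is asymptotically within a factor $1+(\ln\ln n+O(1))/n$ of the bound. It lowers the best known leading constant from about $3$ to $1/\sqrt{2\pi e}$, which is optimal. Consequently, a small average regret costs only $O(\ln n)$ times as many evaluations as an equally small simple regret, whereas earlier bounds allowed a factor exponential in $n$.
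\end{abstract}

\section{Introduction}

In global optimization, we search for the minimum of an unknown function through its evaluations alone. For Lipschitz continuous objectives, the subject starts with the algorithm of Piyavskii and Shubert \cite{piyavskii,shubert}. A run of $T$ evaluations is commonly judged in one of two ways:
\begin{itemize}
\item by the simple regret, which charges only the best query;
\item by the average regret, which charges every query.
\end{itemize}

The worst case of the simple regret is well understood. Sukharev \cite{sukharev} showed that its deterministic minimax value for $L$-Lipschitz functions is $L\rho_T$, where $\rho_T$ is the least radius with which $T$ balls cover the domain. A constant function is already the hardest input. Later works treat randomized methods \cite{malherbe} and instance-dependent bounds \cite{bouttier,bachoc}.

The average regret was studied for univariate functions in \cite{gg21}. For the cube $[0,1]^n$, Gokcesu and Gokcesu \cite{gg22} obtained $O(L\sqrt nT^{-1/n})$ with a horizon-free splitting algorithm, and proved this order optimal by means of the lower bound $L\rho_T$. Ozaki and Liu \cite{ozaki} proved the bound $3L\sqrt nT^{-1/n}$ for the Piyavskii--Shubert algorithm, together with a lower bound of the same order for randomized algorithms. In high dimensions, both upper bounds are about $12$ times $L\rho_T$. Since the rate is $T^{-1/n}$, this is a gap of roughly $12^n$ in the number of evaluations. These results leave open whether the average regret is exponentially more expensive than the simple regret, or no more expensive at all.

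We give three results on this question, all for $T\to\infty$.
\begin{itemize}
\item A horizon-free algorithm attains $(C\ln n)^{1/n}L\rho_T$, where $C$ is an absolute constant (Theorem \ref{thm:upper}).
\item In no dimension does a horizon-free algorithm attain $(1+o(1))L\rho_T$ (Theorem \ref{thm:free}).
\item In the plane, every algorithm suffers at least $(1.004-o(1))L\rho_T$, even if it knows $T$ (Theorem \ref{thm:plane}).
\end{itemize}
The asymptotic constant of $\rho_T$ is unknown for $n\geq3$, and our proofs do not need it. Theorem \ref{thm:free} shows that no sequence of points has all of its long prefixes close to optimal coverings. For $n=1$, this goes back to de Bruijn and Erd\H{o}s \cite{debruijn}; see also \cite[Ch.~6]{niederreiter}. We are not aware of an earlier proof for general $n$.

Our algorithm follows the plan of Rogers' covering theorem \cite{rogers}, which covers most of the volume and then patches the rest. Greedy selection was used for such theorems in \cite{naszodi}. The new difficulty is that the radius of a ball is revealed only after we choose its center, and a larger radius comes with a larger loss. We resolve it by finding one center that is good for all radii at once (Lemma \ref{lem:query}).

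\section{Preliminaries}
\subsection{Problem definition}

Let $\Omega=[0,1]^n$, and let $f:\Omega\to\R$ satisfy
\begin{align*}
|f(x)-f(y)|\leq L\norm{x-y}
\end{align*}
in the Euclidean norm. The constant $L$ is known, so we take $L=1$ after scaling. We write $f_*=\min_\Omega f$. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $\omega_n$ is the volume of the unit ball. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

An algorithm $\Gamma$ chooses each query $x_t\in\Omega$ as a deterministic function of the earlier queries and their evaluations. Its worst-case average regret is
\begin{align*}
r_T(\Gamma)=\sup_f\Big(\frac1T\sum_{t=1}^Tf(x_t)-f_*\Big).
\end{align*}

We use the following classical facts on the least density $\vartheta_n$ of a covering of $\R^n$ by equal balls. The least number of balls of radius $r$ that cover $\Omega$ is $(1+o(1))\vartheta_n/(\omega_nr^n)$ as $r\to0$ \cite{kolmogorov}. Equivalently,
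\begin{align}
\rho_T=(1+o(1))\Big(\frac{\vartheta_n}{\omega_nT}\Big)^{1/n}.\label{eq:rho}
\end{align}
It does not matter whether the centers must lie in $\Omega$, since they can be projected onto it. Moreover, $\vartheta_2=2\pi/\sqrt{27}$ \cite{kershner}, and for $n\geq2$ we have \cite{cfr,rogers}
\begin{align}
cn\leq\vartheta_n\leq Cn\ln n.\label{eq:density}
\end{align}

\subsection{The price of average regret}

A guarantee on the average regret forces every run to produce a covering.

\begin{lemma}\label{lem:cover}
Suppose that $r_T(\Gamma)\leq R$. Let $x_1,\ldots,x_T$ be the queries of $\Gamma$ on a $1$-Lipschitz function $f$, and let $\bar f$ be the mean of their evaluations. Then the balls $B(x_t,R+f(x_t)-\bar f)$ cover $\Omega$.
\begin{proof}
The function $F(z)=\max_t(f(x_t)-\norm{z-x_t})$ is $1$-Lipschitz and agrees with $f$ at every query. Hence, $\Gamma$ makes the same queries on $F$, which gives $F(z)\geq\bar f-R$ for all $z\in\Omega$. This is the claim.
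\end{proof}
\end{lemma}

For $f\equiv0$, we recover the lower bound $r_T(\Gamma)\geq\rho_T$ of \cite{gg22}. We measure its tightness as follows.

\begin{definition}
The prices of average regret with a known and an unknown horizon are, respectively,
\begin{align*}
K_n=\liminf_{T\to\infty}\inf_\Gamma\frac{r_T(\Gamma)}{\rho_T},\qquad
\bar K_n=\inf_\Gamma\limsup_{T\to\infty}\frac{r_T(\Gamma)}{\rho_T}.
\end{align*}
\end{definition}

Clearly $1\leq K_n\leq\bar K_n$. By \eqref{eq:rho}, a factor $K$ in the regret corresponds to a factor $K^n$ in the number of evaluations.

\section{The Algorithm}\label{sec:algorithm}

Let $n\geq2$ and
\begin{align*}
Q(g)=\frac{n\ln n}{\omega_ng^n}.
\end{align*}
The algorithm works in rounds. It keeps a gap $g$, which bounds the difference between the best evaluation and $f_*$. We fix an initial gap $g_0\leq s_n$ with $Q(g_0)\geq1$, where $s_n$ is given by Lemma \ref{lem:query} below.

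\begin{enumerate}
\item We query the centers of a finite covering of $\Omega$ by balls of radius $g_0$, and set $g=g_0$.
\item\label{step:start} We start a round. Let $m$ be the smallest evaluation made before the round, and set
\begin{align*}
\eta=\frac g{4n},\qquad s=g-3\eta,\qquad h(x)=f(x)-m+\eta.
\end{align*}
We call $h(x)$ the excess of a query $x$. As soon as a query has $h(x)\leq0$, we go to Step \ref{step:end}.
\item\label{step:exploit} We query a point with the value $m$ a total of $\lceil Q(g)\rceil$ times.
\item\label{step:greedy} We set $Z=\Omega$. While $\vol(Z)>(16n)^{-n}$, we query the point $x$ that Lemma \ref{lem:query} gives for $Z$ and $s$, and remove $B(x,s+h(x))$ from $Z$.
\item\label{step:patch} We set $W=\{z\in\Omega:B(z,\eta)\cap\Omega\subseteq Z\}$. While $W$ is nonempty, we query a point $x\in W$ and remove $B(x,s+h(x))$ from $W$.
\item\label{step:end} We replace $g$ with $g-\eta$ and return to Step \ref{step:start}.
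\end{enumerate}

\begin{remark}
The horizon is never used. Step \ref{step:exploit} prevents the gap from shrinking before enough time has passed to pay for the next round.
\end{remark}

\begin{remark}
The algorithm serves to determine the attainable regret. Unlike the method of \cite{gg22}, it is not designed to be computationally efficient.
\end{remark}

Every excess is at most $\sqrt n+\eta\leq n$. The next lemma provides a query that removes volume in proportion to its excess, whatever the excess turns out to be.

\begin{lemma}\label{lem:query}
For each $n\geq2$, there is $s_n\in(0,1/(4n)]$ with the following property. For every $s\in(0,s_n]$ and every measurable $Z\subseteq\Omega$, some $x\in\Omega$ satisfies
\begin{align*}
\vol(Z\cap B(x,s+h))\geq\frac{\omega_ns^n}{700}\Big(1+\frac{nh}s\Big)\vol(Z)\qquad\text{for all }0\leq h\leq n.
\end{align*}
\begin{proof}
We may assume that $v=\omega_ns^n\vol(Z)$ is positive. Let $h_0=0$ and $h_j=2^{j-1}s/n$ for $1\leq j\leq J$, where $J$ is the largest index with $h_J\leq1/(2n)$. Let $h_{J+1}=n$. For $0\leq j\leq J$, define
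\begin{align*}
\lambda_j=\frac v{700}\Big(1+\frac{nh_{j+1}}s\Big),\qquad
A_j=\{x\in\R^n:\vol(Z\cap B(x,s+h_j))<\lambda_j\}.
\end{align*}
A point outside all of the open sets $A_j$ satisfies the required inequality on each interval $[h_j,h_{j+1}]$. So does its projection onto $\Omega$, which is at least as close to every point of $Z$. Thus, we suppose that the sets $A_j$ cover $\R^n$ and derive a contradiction.

Let $A_j'=A_j+B(0,h_j/2)$ and $G_j=(1+h_j/(2s))^n$. For any $z$, the set $E=A_j\cap B(z,s)$ has volume at most $\omega_ns^n$. The Brunn--Minkowski inequality therefore gives
\begin{align*}
\vol(A_j'\cap B(z,s+h_j/2))\geq\vol(E+B(0,h_j/2))\geq G_j\vol(E).
\end{align*}
We integrate over $z\in Z$ and exchange the order of integration:
\begin{align*}
G_j\int_Z\vol(A_j\cap B(z,s))\,dz\leq\int_{A_j'}\vol(Z\cap B(x',s+h_j/2))\,dx'.
\end{align*}
The last integrand is less than $\lambda_j$, since its ball lies in $B(x,s+h_j)$ for some $x\in A_j$. It also vanishes outside a cube of side $1+1/n$, since $s+h_j/2\leq1/(2n)$. Hence, the integral is at most $e\lambda_j$. Dividing by $G_j$ and summing over $j$, we get $v\leq e\sum_j\lambda_j/G_j$, i.e.,
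\begin{align}
700\leq e\sum_{j=0}^J\frac{1+nh_{j+1}/s}{G_j}.\label{eq:sum}
\end{align}
We have $G_0=1$, and $G_j=(1+2^{j-2}/n)^n\geq(1+2^{j-3})^2$ for $j\geq1$. In both cases, $G_j\geq4^{j-3}$. The terms with $j<J$ thus add up to at most $\sum_{j\geq0}2^{j+1}4^{3-j}=256$. Since $h_J>1/(4n)$, the last term is at most $(1+n^2/s)(8ns)^2$, which is at most $1$ when $s_n$ is small enough. As $257e<700$, this contradicts \eqref{eq:sum}.
\end{proof}
\end{lemma}

\section{Average Regret analysis}
\subsection{The upper bound}

\begin{lemma}\label{lem:gap}
At the start of every round, $f_*\geq m-g$. Hence, a query in Step \ref{step:exploit} has regret at most $g$, and a query $x$ in Step \ref{step:greedy} or \ref{step:patch} has regret at most $g+h(x)$.
\begin{proof}
The initial covering gives the claim for the first round. Suppose that it holds for some round. If a query has $h(x)\leq0$, the best evaluation drops by at least $\eta$, so the claim holds for the next round.

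Otherwise, on each removed ball, we have
\begin{align*}
f\geq f(x)-s-h(x)=m-g+2\eta.
\end{align*}
At the end of Step \ref{step:patch}, every point of $\Omega$ is within $\eta$ of a removed point. Thus $f_*\geq m-(g-\eta)$, which again gives the claim for the next round.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:round}
A round with the gap $g$ has between $Q(g)$ and $CQ(g)$ queries. The positive excesses of its queries in Steps \ref{step:greedy} and \ref{step:patch} add up to at most $CgQ(g)/n+b_n$, where $b_n$ depends only on $n$.
\begin{proof}
Step \ref{step:exploit} makes between $Q(g)$ and $2Q(g)$ queries.

By Lemma \ref{lem:query}, a query in Step \ref{step:greedy} with the excess $h>0$ lowers $\ln\vol(Z)$ by at least $\omega_ns^n(1+nh/s)/700$. Summing over all queries of this step except the last one, we get
\begin{align*}
\sum\Big(1+\frac{nh}s\Big)\leq\frac{700\,n\ln(16n)}{\omega_ns^n}\leq CQ(g),
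\end{align*}
since $s^n\geq g^n/4$. This bounds both their number and their total excess. The last query has an excess of at most $n$.

Let $x_1,\ldots,x_k$ be the queries of Step \ref{step:patch}. For $i<j$, we have $h(x_i)>0$ and
\begin{align}
\norm{x_i-x_j}>s+h(x_i)>\eta.\label{eq:sep}
\end{align}
A ball of radius at most $1/2$ centered in $\Omega$ has at least a $2^{-n}$ fraction of its volume in $\Omega$. The sets $B(x_i,\eta/2)\cap\Omega$ are disjoint subsets of $Z$. Thus $k\omega_n(\eta/4)^n\leq(16n)^{-n}$, i.e.,
\begin{align*}
k\leq\frac1{\omega_ng^n}.
\end{align*}
For their excesses, we use the packing argument of \cite{ozaki}. Lipschitz continuity and \eqref{eq:sep} give $h(x_i)+h(x_j)<3\norm{x_i-x_j}$. So the balls $B(x_i,h(x_i)/3)$ with $h(x_i)>0$ are disjoint. At most $4^n/\omega_n$ of them have a radius above $1/2$, and their excesses are absorbed into $b_n$. The others satisfy $\sum\omega_n(h(x_i)/6)^n\leq1$. By H\"older's inequality, their excesses add up to at most
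\begin{align*}
6\,\omega_n^{-1/n}k^{1-1/n}\leq\frac{6g}{\omega_ng^n}\leq\frac{CgQ(g)}n,
\end{align*}
which completes the proof.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
For every $n\geq2$, the algorithm $\Gamma$ of Section \ref{sec:algorithm} satisfies
\begin{align*}
\limsup_{T\to\infty}T^{1/n}r_T(\Gamma)\leq\Big(\frac{Cn\ln n}{\omega_n}\Big)^{1/n}.
\end{align*}
Consequently,
\begin{align*}
\bar K_n\leq(C\ln n)^{1/n}=1+\frac{\ln\ln n+O(1)}n.
\end{align*}
\begin{proof}
Fix $f$, and let $g$ be the gap of the round that contains the time $T$. Once $T$ exceeds a number that depends only on $n$, this is not the first round. Write $Q=Q(g)$. The gap $i$ rounds earlier was $g^{(i)}=g(1-1/(4n))^{-i}$, and
\begin{align*}
Q(g^{(i)})\leq e^{-i/4}Q,\qquad
g^{(i)}Q(g^{(i)})\leq e^{-i/8}gQ,\qquad
g^{(i)}-g\leq\frac{i\,g^{(i)}}{4n}.
\end{align*}
Moreover, $Q(g^{(1)})\geq3Q/4$. For large $T$, Lemma \ref{lem:round} thus gives
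\begin{align}
\tfrac34Q\leq T\leq CQ.\label{eq:TQ}
\end{align}
In particular, there have been $O_n(\ln T)$ rounds. By Lemmas \ref{lem:gap} and \ref{lem:round},
\begin{align*}
\sum_{t=1}^T(f(x_t)-f_*)
&\leq Tg+C\sum_{i\geq0}\Big(g^{(i)}-g+\frac{g^{(i)}}n\Big)Q(g^{(i)})+O_n(\ln T)\\
&\leq Tg+\frac{CgQ}n\sum_{i\geq0}(i+1)e^{-i/8}+O_n(\ln T)\\
&\leq Tg\Big(1+\frac Cn\Big)+O_n(\ln T),
\end{align*}
uniformly in $f$. From \eqref{eq:TQ}, we have $g^n\leq Cn\ln n/(\omega_nT)$. The first claim follows, since $(1+C/n)^n\leq e^C$ and $\ln T=o(T^{1-1/n})$. The second follows from \eqref{eq:rho} and the lower bound in \eqref{eq:density}.
\end{proof}
\end{theorem}

\begin{remark}
By Stirling's formula, for large $n$ and then large $T$, the deterministic minimax average regret is
\begin{align*}
L\sqrt{\frac n{2\pi e}}\;T^{-1/n}\Big(1+\frac{3\ln n}{2n}+O\Big(\frac{\ln\ln n}n\Big)\Big),
\end{align*}
whether or not the horizon is known. Replacing $Cn\ln n$ with $o(n\ln n)$ in Theorem \ref{thm:upper} would improve the order of Rogers' bound in \eqref{eq:density}.
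\end{remark}

\subsection{The lower bounds}

We now show that the price exceeds $1$. A horizon-free algorithm with price $1$ would turn one optimal covering into a finer optimal covering just by adding balls. We show that some of the added balls can always be saved by contracting parts of the first covering.

\begin{theorem}\label{thm:free}
For every $n\geq1$, we have $\bar K_n\geq1+(2n)^{-92n}$.
\begin{proof}
Set $\ell=100n^2$, $J=11n+2$, $\epsilon_0=0$ and
\begin{align*}
\epsilon_j=(2n)^{-1-7(J-j)}\quad(1\leq j\leq J),\qquad\gamma=\frac{\epsilon_1}{50}.
\end{align*}
Then $(1-\epsilon_j)^{-n}\leq2$ for all $j$, and
\begin{align}
\epsilon_j\ell\sqrt n\leq\epsilon_{j+1}-\epsilon_j\leq1\qquad(1\leq j<J).\label{eq:move}
\end{align}
Since $(1+\gamma)^{1/n}\geq1+\gamma/(2n)\geq1+(2n)^{-92n}$, it suffices to rule out an algorithm with $\limsup_T r_T(\Gamma)/\rho_T<(1+\gamma)^{1/n}$.

Run such an algorithm on $f\equiv0$. Dilate $\Omega$ and the queries by a large factor, so that $\Omega$ becomes a cube $D$. Let $D'$ be the cube of points of $D$ at distance at least $1$ from its boundary, and let $N=\vartheta_n\vol(D)/\omega_n$. For $0\leq j\leq J$, let $X_j$ consist of the first $\lfloor(1+\gamma)N(1-\epsilon_j)^{-n}\rfloor$ queries, and let $P_j=X_j\setminus X_0$. Repeated queries are counted separately. By Lemma \ref{lem:cover} and \eqref{eq:rho}, the following hold once $D$ is large enough.
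\begin{enumerate}
\item[(a)] The balls of radius $1-\epsilon_j$ around $X_j$ cover $D$.
\item[(b)] Every covering of $D'$ with the radius $1-\epsilon_j$ has at least $|X_j|-4\gamma N$ balls.
\item[(c)] $|P_1|\geq\epsilon_1N$.
\end{enumerate}

\emph{Step 1: local contraction.} For $y\in\R^n$, define the box and the shell
\begin{align*}
U_y=y+[-\ell,\ell)^n,\qquad S_y=\{p:\ell-3\leq\norm{p-y}_\infty\leq\ell+3\}.
\end{align*}
We claim that, for $1\leq j<J$,
\begin{align}
\int_{\R^n}\big(|P_j\cap U_y|-|P_{j+1}\cap S_y|\big)_+\,dy\leq4\gamma N(2\ell)^n.\label{eq:swap}
\end{align}
Fix a grid $y_0+2\ell\mathbb Z^n$, and select the grid points $y$ at which the integrand is positive. Their boxes are disjoint. We modify $X_j$ as follows. In each selected box $U_y$, we delete the points of $P_j$ and move each $x\in X_0$ to $y+(1-\epsilon_j)(x-y)$. After that, we insert $P_{j+1}\cap S_y$ for each selected $y$. By \eqref{eq:move}, no point moves by more than $\epsilon_{j+1}-\epsilon_j$. We check that every $z\in D'$ is within $1-\epsilon_j$ of the new family.
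\begin{itemize}
\item Suppose that $\ell-2\leq\norm{z-y}_\infty\leq\ell+2$ for a selected $y$. By (a), some $x\in X_{j+1}$ is within $1-\epsilon_{j+1}$ of $z$. If $x\in X_0$, its new position is within $1-\epsilon_j$ of $z$. Otherwise, $x\in P_{j+1}\cap S_y$, so it has been inserted.
\item Suppose that $\norm{z-y}_\infty<\ell-2$ for a selected $y$. Let $z'=y+(z-y)/(1-\epsilon_j)$. Since $\epsilon_j\ell\leq1$, we have $\norm{z'-y}_\infty<\ell-1$ and $\norm{z'-z}_\infty\leq1$. So $z'\in D$, and some $x\in X_0\cap U_y$ is within $1$ of $z'$. Its new position is within $1-\epsilon_j$ of $z$.
\item Otherwise, a point of $X_j$ within $1-\epsilon_j$ of $z$ lies in no selected box, and it is unchanged.
\end{itemize}
By (b), the integrand of \eqref{eq:swap} adds up to at most $4\gamma N$ over the grid. Integrating over $y_0\in[0,2\ell)^n$ proves \eqref{eq:swap}.

\emph{Step 2: the added points must accumulate near $P_1$.} Define
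\begin{align*}
w(y)=\max_{p\in P_1}e^{-\norm{y-p}_\infty/\ell},\qquad M_j=\sum_{p\in P_j}w(p).
\end{align*}
Then $w\leq1$, $M_1=|P_1|$ and $w(y)\leq e^{\norm{y-y'}_\infty/\ell}w(y')$ for all $y,y'$. A shell has volume at most $(2\ell)^n(6n/\ell)(1+3/\ell)^{n-1}$. Hence,
\begin{align*}
\int w(y)\,|P_j\cap U_y|\,dy&\geq e^{-1}(2\ell)^nM_j,\\
\int w(y)\,|P_{j+1}\cap S_y|\,dy&\leq e^{1+3n/\ell}\,\frac{6n}\ell\,(2\ell)^nM_{j+1}.
\end{align*}
Since $6e^{2.03}<50$ and $4e<11$, inequality \eqref{eq:swap} gives $M_j\leq M_{j+1}/(2n)+11\gamma N$. By iteration,
\begin{align}
|P_1|\leq(2n)^{-11n-1}M_J+22\gamma N.\label{eq:growth}
\end{align}

\emph{Step 3: there is no room for this accumulation.} Partition $\R^n$ into unit cubes $V$. The balls of radius $1-\epsilon_J$ centered in one cube $V$ lie in a cube of side $3$. That cube can be covered by $(3n)^n$ balls of radius $1/2\leq1-\epsilon_J$. We make this replacement wherever it saves balls. By (b),
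\begin{align*}
\sum_V\big(|P_J\cap V|-(3n)^n\big)_+\leq4\gamma N.
\end{align*}
We also have
\begin{align*}
\sum_V\sup_Vw\leq2\int w\leq2|P_1|\int e^{-\norm y_\infty/\ell}\,dy=2|P_1|\,n!\,(2\ell)^n.
\end{align*}
Together, these give
\begin{align*}
M_J\leq2(600n^4)^n|P_1|+4\gamma N\leq(2n)^{11n}|P_1|+4\gamma N.
\end{align*}
Substituting into \eqref{eq:growth}, we get $|P_1|\leq|P_1|/2+24\gamma N$. Thus $|P_1|\leq48\gamma N<\epsilon_1N$, which contradicts (c).
\end{proof}
\end{theorem}

Theorem \ref{thm:free} uses only the run on a constant function. When $T$ is known, that run cannot give more than $\rho_T$, and a different adversary is needed. Ours raises its answers late in the run. This increases $\bar f$ in Lemma \ref{lem:cover}, and so shrinks the balls around all earlier queries when few queries remain to repair the covering.

We use L.~Fejes T\'oth's hexagon bound \cite{lft} in its known form for discs of comparable sizes (cf.~\cite{gft}), and include the short proof. Let $H=\sqrt{27}/2$.

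\begin{lemma}\label{lem:hexagon}
If finitely many discs with radii $R_i\in[R,5R/4]$ cover a square, then its area is at most $H\sum_iR_i^2$.
\begin{proof}
We may assume that the discs are distinct. Let $c_i$ be their centers. Assign each point $z$ of the square to a disc that minimizes $\norm{z-c_i}^2-R_i^2$, and discard the cells of zero area. This divides the square into convex polygons, each inside its own disc. By Euler's formula, their side counts $k_i$ satisfy $\sum_i(k_i-6)\leq0$ \cite{lft}.

The area of cell $i$ is at most $a(k_i)R_i^2$, where $a(k)=\frac k2\sin\frac{2\pi}k$ is concave and $a(6)=H$. We have $a(6)-a(5)>0.22$ and $\frac{25}{16}(a(7)-a(6))<0.22$. Hence,
\begin{align*}
a(k_i)R_i^2\leq HR_i^2+0.22R^2(k_i-6),
\end{align*}
and summing over the cells gives the result.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:plane}
We have $K_2\geq1.004$.
\begin{proof}
Dilate the domain and the function values by the same factor, so that the square has the area $HT$. Then $\rho_T\to1$ by \eqref{eq:rho}. Let $R=1.004$. If $K_2<R$, there are arbitrarily large $T$ for which some algorithm has $r_T(\Gamma)\leq R$.

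Let $X$ be the set of its $T$ queries on the zero function, and let $A$ be the set of the first $\lfloor0.9T\rfloor$ of them. Consider a second run, on
\begin{align*}
f(x)=\min\{R/8,\ \dist(x,A)\}.
\end{align*}
It begins with the same $\lfloor0.9T\rfloor$ queries. We call its remaining queries $x_t$ late, and write $d_t=f(x_t)$, so that $\sum_td_t=T\bar f$. By Lemma \ref{lem:cover}, the square is covered by
\begin{align}
B(a,R-\bar f)\quad(a\in A)\qquad\text{and}\qquad B(x_t,R-\bar f+d_t)\quad(x_t\text{ late}).\label{eq:second}
\end{align}

\emph{Step 1: the late queries are costly.} Increase every radius in \eqref{eq:second} by $\bar f$. If $d_t<R/8$, the disc of $x_t$ lies in $B(a,R+2d_t)$ for some $a\in A$. We then drop it and enlarge the disc of $a$ as needed. This adds at most $4d_t(R+d_t)\leq\frac92Rd_t$ to the squared radius of that disc. If $d_t=R/8$, we keep the disc of $x_t$, whose squared radius is $\frac{81}8Rd_t$. All radii now lie in $[R,5R/4]$, so Lemma \ref{lem:hexagon} gives
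\begin{align*}
1\leq0.9R^2+\tfrac{81}8R\bar f.
\end{align*}
Thus $\bar f>0.009$, i.e., $R-\bar f<0.995$.

\emph{Step 2: the first run has too few queries.} By Lemma \ref{lem:cover}, every point of the square is within $R$ of $X$. Call a point $p$ of the square inner if it is at distance at least $3$ from the boundary. No closed half-plane, and no closed disc of radius above $R$, can contain an inner point $p$ while its interior avoids $X$. Indeed, it would contain such a disc with a radius in $(R,2]$, whose center would lie in the square and be farther than $R$ from $X$.

Fix a Delaunay triangulation of $X$. It has at most $2T$ triangles. By the previous paragraph, every inner point lies in one of them. Moreover, each triangle that contains an inner point has a circumradius of at most $R$ and a circumcenter in the square. We consider only these triangles. Their total area is at least $(1-o(1))HT$.

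Call such a triangle large if its circumradius exceeds $0.995$. Its circumcenter is then farther than $R-\bar f$ from $A\subseteq X$, so it lies in a late disc of \eqref{eq:second}. The whole triangle is therefore within $0.995+R/8+R<2.125$ of a late query. For large $T$, the large triangles thus have a total area of at most
\begin{align*}
\lceil T/10\rceil\,\pi\,(2.125)^2\leq0.55HT.
\end{align*}
A triangle with the circumradius $r$ has an area of at most $Hr^2/2$. Hence, the number of triangles is at least
\begin{align*}
2T\Big(\frac{0.55}{1.004^2}+\frac{0.45}{0.995^2}-o(1)\Big).
\end{align*}
The two fractions add up to more than $1.0001$. So there are more than $2T$ triangles for large $T$, which is a contradiction.
\end{proof}
\end{theorem}

\begin{remark}
We have not optimized the constants in Theorems \ref{thm:free} and \ref{thm:plane}. For $n\geq3$, we have proved a strict gap only for horizon-free algorithms, and we do not know whether $K_n>1$. Theorem \ref{thm:upper} limits any such gap to a factor $O(\ln n)$ in the number of evaluations.
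\end{remark}

\begin{thebibliography}{99}
\bibitem{piyavskii} S.~Piyavskii, ``An algorithm for finding the absolute extremum of a function,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~12, no.~4, pp.~57--67, 1972.
\bibitem{shubert} B.~O. Shubert, ``A sequential method seeking the global maximum of a function,'' \emph{SIAM J. Numer. Anal.}, vol.~9, no.~3, pp.~379--388, 1972.
\bibitem{sukharev} A.~G. Sukharev, ``Optimal strategies of the search for an extremum,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~11, no.~4, pp.~119--137, 1971.
\bibitem{malherbe} C.~Malherbe and N.~Vayatis, ``Global optimization of Lipschitz functions,'' in \emph{International Conference on Machine Learning}, 2017, pp.~2314--2323.
\bibitem{bouttier} C.~Bouttier, T.~Cesari, M.~Ducoffe, and S.~Gerchinovitz, ``Regret analysis of the Piyavskii--Shubert algorithm for global Lipschitz optimization,'' arXiv:2002.02390, 2020.
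\bibitem{bachoc} F.~Bachoc, T.~Cesari, and S.~Gerchinovitz, ``Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates,'' arXiv:2102.01977, 2021.
\bibitem{gg21} K.~Gokcesu and H.~Gokcesu, ``Cumulative regret analysis of the Piyavskii--Shubert algorithm and its variants for global optimization,'' arXiv:2108.10859, 2021.
\bibitem{gg22} K.~Gokcesu and H.~Gokcesu, ``Efficient minimax optimal global optimization of Lipschitz continuous multivariate functions,'' arXiv:2206.02383, 2022.
\bibitem{ozaki} Y.~Ozaki and C.~Liu, ``Cumulative regret analysis of the Piyavskii--Shubert algorithm in Lipschitz bandits,'' arXiv:2611.40477, 2026.
\bibitem{debruijn} N.~G. de Bruijn and P.~Erd\H{o}s, ``Sequences of points on a circle,'' \emph{Indag. Math.}, vol.~11, 1949.
\bibitem{niederreiter} H.~Niederreiter, \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM, 1992.
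\bibitem{rogers} C.~A. Rogers, ``A note on coverings,'' \emph{Mathematika}, vol.~4, pp.~1--6, 1957.
\bibitem{naszodi} M.~Nasz\'odi, ``On some covering problems in geometry,'' \emph{Proc. Amer. Math. Soc.}, vol.~144, pp.~3555--3562, 2016.
\bibitem{kolmogorov} A.~N. Kolmogorov and V.~M. Tikhomirov, ``$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces,'' \emph{Uspekhi Mat. Nauk}, vol.~14, no.~2, pp.~3--86, 1959.
\bibitem{kershner} R.~Kershner, ``The number of circles covering a set,'' \emph{Amer. J. Math.}, vol.~61, pp.~665--671, 1939.
\bibitem{cfr} H.~S.~M. Coxeter, L.~Few, and C.~A. Rogers, ``Covering space with equal spheres,'' \emph{Mathematika}, vol.~6, pp.~147--157, 1959.
\bibitem{lft} L.~Fejes T\'oth, \emph{Lagerungen in der Ebene, auf der Kugel und im Raum}. Springer, 1953.
\bibitem{gft} G.~Fejes T\'oth, ``Covering the plane by convex discs,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~23, pp.~263--270, 1972.
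\end{thebibliography}
\end{document}
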